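# Inference on quantile processes with unmatched clusters: removing the factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster-randomized Kolmogorov–Smirnov test of Hagemann (2023) averages randomization $p$-values over all matchings of treated and control clusters and rejects at level $\alpha$ if the average is at most $\alpha/2$. I determine how much of this factor of two is needed. If the estimation errors of $q$ treated and $q$ control clusters enter additively in the limit, the threshold $\alpha-(\alpha/q^2)^{1/3}$ is valid for every $q$ and arbitrarily heterogeneous covariance kernels. The best possible threshold is $\alpha-(\kappa(\alpha)+o(1))(\log q)/q$ with an explicit constant $\kappa(\alpha)$. Without additivity or equal group sizes, the threshold $(\alpha+2^{-q})/2$ is valid and essentially optimal, where $q$ is the size of the smaller group. The resulting tests reject whenever the original test does, and they need ten clusters instead of twelve at the 5% level.

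## 1. Introduction

Policies are frequently assigned to whole states, villages, or firms, and only a limited number of such clusters is observed. The effect of a policy on the quantiles of an outcome must then be estimated by comparing treated clusters with control clusters. If each treated cluster is matched with its own control, the comparisons are independent and the sign-change test of Canay, Romano, and Shaikh (2017) applies. The decision, however, depends on the matching.

Hagemann (2023) extends the sign-change test to entire quantile processes and removes this dependence. His cluster-randomized Kolmogorov–Smirnov (CRK) test computes the average $\bar p$ of the $p$-values from all matchings. His Theorem 3.8 shows that rejecting when $\bar p\le\alpha/2$ has asymptotic level $\alpha$. Halving the level is expensive. In one of his simulations with eight clusters per group, the averaged test has power 63% and a test with prespecified pairs has power 82%.

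In this paper, I improve that theorem and show how far it can be improved. Let $q$ be the smaller of the two group sizes. The main case has groups of equal size and a limiting estimation error that is the sum of a treated-cluster term and a control-cluster term. Differences of empirical quantiles have this form. I give an explicit valid threshold that always exceeds $\alpha/2$ and is at least $\alpha-(\alpha/q^2)^{1/3}$. I also show that the worst-case size of the rule $\bar p\le t$ is

$$t+\bigl(\kappa(t)+o(1)\bigr)\frac{\log q}{q}\qquad(q\to\infty),$$

where $\kappa(t)$ is a partial mean of the product of two independent standard normal variables. The optimal correction factor therefore tends to one, although it cannot be set equal to one. Up to vanishing errors in level and power, the new test is as powerful as a level-$\alpha$ test with randomly matched pairs. The original test corresponds in the same way to a matched test at level $\alpha/2$.

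Under Hagemann's assumptions alone, I raise the threshold to at least $(\alpha+2^{-q})/2$ and construct Gaussian processes for which this bound is sharp. The construction also shows that neither additivity nor equal group sizes can be dropped from the main result.

The factor of two comes from an inequality for arbitrarily dependent $p$-values (Rüschendorf, 1982; Meng, 1994; Vovk and Wang, 2020). Exchangeability of the $p$-values does not reduce it (Choi and Kim, 2023). The refinement of Vovk, Wang, and Wang (2022) still doubles $p$-values that coincide, and the rules of Gasparin, Wang, and Ramdas (2025) gain power through an ordering of the $p$-values or external randomization. The same factor appears when transformations are drawn from a set that is not a group (Ramdas, Barber, Candès, and Tibshirani, 2023; Barber and Ramdas, 2026). Guo and Shah (2023) avoid it by subsampling, which requires many independent and identically distributed observations.

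For scalar parameters, Ibragimov and Müller (2016) and Hagemann (2019) give tests that need no matching, and Lau (2025) selects one matching by estimated local power. I am not aware of earlier work that removes the factor of two for the averaged test. My argument uses the eigenvalues of a random walk on the signs of the cluster errors, in the spirit of the expander mixing lemma of Alon and Chung (1988).

Section 2 studies averaged $p$-values for Gaussian processes. Section 3 applies the results to quantile processes. Section 4 tabulates the thresholds and Section 5 concludes. All proofs are in the appendix.

I write $[q]=\{1,\dots,q\}$, $a_+=\max\{a,0\}$, and $\leadsto$ for weak convergence. Function spaces carry the uniform norm, and $\mathcal U$ is a compact subset of $(0,1)$. Probabilities involving estimators are outer probabilities where necessary.

## 2. Averaged randomization inference on Gaussian processes

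This section treats the limit experiment. I first give valid thresholds, then examine their sharpness, and finally compare the average with the individual $p$-values.

There are $q_1$ treated and $q_0$ control clusters. Exchanging the roles of the groups if necessary, assume $2\le q:=q_1\le q_0$. A *matching* is an injection $h\colon[q]\to[q_0]$, and $\mathcal H$ is the set of all matchings. For an array $d=(d_{j,k})$ of bounded functions on $\mathcal U$, let $d_{[h]}=(d_{j,h(j)})_{j\in[q]}$. For $g\in\mathcal G=\{-1,1\}^q$, define

$$T(gd_{[h]})=\sup_{u\in\mathcal U}\frac1q\sum_{j=1}^q g_jd_{j,h(j)}(u),$$

and write $T(d_{[h]})$ when $g=\mathrm{id}=(1,\dots,1)$. The $p$-value of a matching and the averaged $p$-value are

$$p_h(d)=2^{-q}\sum_{g\in\mathcal G}1\{T(gd_{[h]})\ge T(d_{[h]})\},\qquad \bar p(d)=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}p_h(d).$$

Call an array $X=(X_{j,k})$ of jointly Gaussian mean-zero processes with continuous paths *regular* if

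* $X_{j,k}$ and $X_{j',k'}$ are independent whenever $j\ne j'$ and $k\ne k'$, and
* $\operatorname{Var}(X_{j,k}(u)+X_{j,k}(u'))>0$ for all $j,k$ and all $u,u'\in\mathcal U$.

These are the conditions on the limit in Hagemann (2023, Assumption 3.7). I read that limit as jointly Gaussian, so that the entries of each $X_{[h]}$ are mutually independent, as his proof requires.

Call a regular array *additive* if

$$X_{j,k}=A_j+B_k,$$

where $A_1,\dots,A_{q_1},B_1,\dots,B_{q_0}$ are independent mean-zero Gaussian processes with continuous paths. Their covariance kernels need not be related to one another.

For $2^{-q}\le\alpha<1$ and $m=\lceil2^q\alpha\rceil$, define the thresholds

$$t_0=\frac m{2^q}\Bigl(1-\frac{m-1}{2^{q+1}\alpha}\Bigr),\tag{2.1}$$

$$t_1=\max\Bigl\{t_0,\ \alpha+2^{-q-1}-\frac12\min_{s\ge0}\Bigl(\frac{\alpha}{1+s+s^2}+\frac sq\Bigr)\Bigr\}.\tag{2.2}$$

**Theorem 2.1.** *Let $X$ be regular and $2^{-q}\le\alpha<1$.*

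*(i) $P(\bar p(X)\le t_0)\le\alpha$, and $t_0\ge(\alpha+2^{-q})/2$.*

*(ii) If $X$ is additive and $q_1=q_0$, then $P(\bar p(X)\le t_1)\le\alpha$, and $t_1\ge\alpha-(\alpha/q^2)^{1/3}$.*

*Remarks.* (i) The first part applies the usual proof of Rüschendorf's inequality to a discrete distribution. Validity of $(\alpha+2^{-q})/2$ can also be deduced from the results of Wang (2024) on mid $p$-values. The second part cannot be obtained from the marginal distributions of the $p_h$.

(ii) The idea behind the second part is as follows. Changing the sign of a matched pair changes the signs of one $A_j$ and one $B_k$. A random matching followed by a random sign change is therefore one step of a random walk on $\{-1,1\}^{2q}$. Apart from a conserved parity, the eigenvalues of this walk are at most $1/q$. From most starting points, one step then hits a given set with probability close to the measure of that set. The argument uses only independence and symmetry of the $A_j$ and $B_k$. $\square$

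I now turn to sharpness. Let $\beta_q(t)$ be the supremum of $P(\bar p(X)\le t)$ over all additive arrays with $q_1=q_0=q$. Let $W$ be the product of two independent standard normal variables. For $t\in(0,1)$, define $z_t$ by $P(W>z_t)=t$ and put

$$\kappa(t)=\mathrm E\,W1\{W>z_t\}=tz_t+\mathrm E(W-z_t)_+>0.$$

**Theorem 2.2.** *Suppose $\mathcal U$ is infinite.*

*(i) For every integer $1\le m\le2^q$, the supremum of $P(\bar p(X)\le(m+1)/2^{q+1})$ over all regular arrays equals $m/2^q$. If $q_1<q_0$ and $m$ is odd, the supremum over additive arrays has the same value.*

*(ii) If $\tau_q\to t\in(0,1)$ as $q\to\infty$, then*

$$\beta_q(\tau_q)=\tau_q+\bigl(\kappa(t)+o(1)\bigr)\frac{\log q}q.$$

*Remarks.* (i) By the first part, every threshold that is valid for all regular arrays is below $\alpha/2+2^{-q}$. With unequal group sizes, the best threshold remains $\alpha/2+O(2^{-q})$ even under additivity. Both extra conditions in Theorem 2.1(ii) are therefore needed.

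(ii) By the second part, the threshold $\alpha-c(\log q)/q$ is valid for all large $q$ if $c>\kappa(\alpha)$ and invalid for all large $q$ if $c<\kappa(\alpha)$. For orientation, $\kappa(.05)\approx.12$.

(iii) Sharpness is relative to the stated assumptions. The least favorable kernels are built for this purpose, and narrower classes of kernels may permit larger thresholds. $\square$

The next result is deterministic. It shows that the choice of matching has little effect on the $p$-value when $q$ is large, whether or not the null hypothesis holds.

**Proposition 2.3.** *Let $q_1=q_0=q\ge5$ and $d_{j,k}=a_j+b_k$ for bounded functions $a_j,b_k$. Then*

$$\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\bigl(p_h(d)-\bar p(d)\bigr)^2\le\frac{\bar p(d)}{q-1}.$$

## 3. Inference on quantile processes with unmatched clusters

This section transfers the results to estimators. The numbers of clusters are fixed and the sample size $n$ grows.

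### 3.1. Size and power

Let $\hat\delta_{j,k}$ estimate a function $\delta\colon\mathcal U\to\mathbb R$ from treated cluster $j$ and control cluster $k$. The hypothesis is $H_0\colon\delta=\delta_0$. Write $\hat\delta=(\hat\delta_{j,k})$. A function added to an array is added to every entry.

**Assumption 3.1.** *$\sqrt n(\hat\delta-\delta)\leadsto X$ for a regular array $X$.*

**Example 3.2** (Quantile treatment effects). Suppose $\hat\delta_{j,k}$ is the difference between the empirical quantile functions of clusters $j$ and $k$, or between two other cluster-level estimates. If the centered and scaled cluster-level estimates have independent Gaussian limits, then $X$ is additive.

The estimator itself need not be a difference. Suppose $\hat\delta_{j,k}=\Psi(\hat P_j,\hat Q_k)$, where $\hat P_j$ estimates a distribution $P_*$ common to the treated clusters and $\hat Q_k$ estimates a distribution $Q_*$ common to the controls. Let these estimates have independent Gaussian limits $\mathbb P_j$ and $\mathbb Q_k$, and let $\Psi$ be Hadamard differentiable at $(P_*,Q_*)$. The delta method gives

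$$X_{j,k}=\Psi'(\mathbb P_j,0)+\Psi'(0,\mathbb Q_k),$$

which is additive. Cluster sizes and dependence structures may differ freely. The quantile difference-in-differences estimator of Callaway and Li (2019) has this form when the distributions entering it are common within each group. $\square$

Set $t_*=t_1$ if $X$ is additive and $q_1=q_0$, and $t_*=t_0$ otherwise. The proposed test rejects if $\bar p(\hat\delta-\delta_0)\le t_*$. Since $t_*>\alpha/2$, it rejects in every sample in which the original CRK test rejects.

**Theorem 3.3** (Size). *Suppose Assumption 3.1 holds and $2^{-q}\le\alpha<1$. If $\delta=\delta_0$, then*

$$\lim_{n\to\infty}P\bigl(\bar p(\hat\delta-\delta_0)\le t_*\bigr)=P\bigl(\bar p(X)\le t_*\bigr)\le\alpha.$$

For local alternatives $\delta=\delta_0+\lambda/\sqrt n$, Assumption 3.1 is understood to hold along the sequence. A natural benchmark is the level-$a$ test that uses one matching drawn uniformly before the analysis. Its limiting power is

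$$\pi(a)=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}P\bigl(p_h(X+\lambda)\le a\bigr).$$

**Theorem 3.4** (Global and local power). *Suppose Assumption 3.1 holds, $2^{-q}\le\alpha<1$, and $\lambda$ is continuous.*

*(i) Let $\sup\lambda>\sup(-\lambda)$. If $\delta=\delta_0+\lambda$, then $P(\bar p(\hat\delta-\delta_0)\le t_*)\to1$. If $\delta=\delta_0+c\lambda/\sqrt n$, then the limit of this probability tends to one as $c\to\infty$.*

*(ii) Let $X$ be additive, $q_1=q_0\ge5$, and $\delta=\delta_0+\lambda/\sqrt n$. For all $0<r<t<1$,*

$$\pi(t-r)-\frac t{(q-1)r^2}\le\lim_{n\to\infty}P\bigl(\bar p(\hat\delta-\delta_0)\le t\bigr)\le\pi(t+r)+\frac t{(q-1)r^2}.$$

*Remarks.* (i) Theorem 3.9 of Hagemann (2023) requires $\alpha>2^{1-q}$. The condition $\alpha\ge2^{-q}$ is the same as for a prespecified matching. It cannot be weakened for that test because $p_h\ge2^{-q}$.

(ii) Take $r=q^{-1/3}$ in the second part. The new test has limiting power at least $\pi(\alpha-O(q^{-1/3}))-O(q^{-1/3})$. The original test has limiting power at most $\pi(\alpha/2+O(q^{-1/3}))+O(q^{-1/3})$. The constants depend neither on $\lambda$ nor on the covariance kernels.

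(iii) A different rule has a similar power guarantee and does not need additivity for its size. Following Rüger (1978), reject if a fraction of at least $1-\varepsilon$ of the $p_h$ is at most $(1-\varepsilon)\alpha$. By Markov's inequality, this has level $\alpha$ for every regular array. Suppose $\varepsilon=((q-1)\alpha)^{-1/3}<1/2$. For arrays as in Proposition 2.3, Chebyshev's inequality shows that the rule rejects whenever $\bar p\le(1-2\varepsilon)\alpha$. This bound approaches $\alpha$ much more slowly than $t_1$ does. $\square$

### 3.2. Implementation

Only the threshold differs from the original procedure.

**Algorithm 3.5** (Recalibrated CRK test).

1. Estimate $\delta$ from every pair of a treated and a control cluster, and compute $\bar p(\hat\delta-\delta_0)$.
2. If the groups have equal size and the limit is additive, compute $t_*$ from (2.2). Otherwise use (2.1).
3. Reject in favor of $\delta(u)>\delta_0(u)$ for some $u$ if $\bar p(\hat\delta-\delta_0)\le t_*$. For the opposite direction, use $\delta_0-\hat\delta$. Rejecting when either direction rejects has level $2\alpha$.

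The average can be approximated to any accuracy by independent uniform draws of $(g,h)$. The threshold $t_0$ is also valid for an average over any fixed set of matchings, by the same proof. The threshold $t_1$ is justified only for the full average.

## 4. Numerical results

Table 1 evaluates (2.1) and (2.2). No simulation is involved.

**Table 1.** Valid thresholds for $\bar p$, rounded down. The original thresholds are .025 and .05.

| $q$ | 5 | 6 | 7 | 8 | 10 | 20 | 30 | 50 | 100 |
|---|---|---|---|---|---|---|---|---|---|
| $t_0$, $\alpha=.05$ | .0429 | .0332 | .0290 | .0269 | .0254 | .0250 | .0250 | .0250 | .0250 |
| $t_1$, $\alpha=.05$ | .0429 | .0332 | .0290 | .0269 | .0254 | .0250 | .0273 | .0317 | .0372 |
| $t_0$, $\alpha=.10$ | .0664 | .0581 | .0539 | .0519 | .0504 | .0500 | .0500 | .0500 | .0500 |
| $t_1$, $\alpha=.10$ | .0664 | .0581 | .0539 | .0519 | .0504 | .0596 | .0666 | .0745 | .0828 |

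For small $q$, the gain comes from discreteness. At $q=5$ and $\alpha=.05$, the original test never rejects and the new test is consistent. Additivity begins to help when $q>1/\alpha$, and in between the guaranteed gain is small. I do not claim that $t_1$ is optimal for a given $q$. Its distance from $\alpha$ has order $q^{-2/3}$, whereas the optimal distance has order $(\log q)/q$.

## 5. Conclusion

The correction needed for averaging over cluster matchings depends on the structure of the estimates. With equal group sizes and an additive limit, the optimal factor is $1+(\kappa(\alpha)/\alpha+o(1))(\log q)/q$, however heterogeneous the clusters are. Without either condition, the factor of two can be reduced only by a discreteness correction. In both cases, the explicit thresholds given here enlarge the rejection region of the CRK test at no computational cost.

## Appendix A. Proofs

I first rule out ties. Because the maximizers are random, it is not enough to do this at each fixed pair of quantiles. The following argument is a variant of the uniqueness result of Kim and Pollard (1990, Lemma 2.6).

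**Lemma A.1.** *If $X$ is regular, $\lambda$ is continuous, $h\in\mathcal H$, and $g\ne\mathrm{id}$, then $T(g(X+\lambda)_{[h]})\ne T((X+\lambda)_{[h]})$ almost surely.*

*Proof.* On $V=\mathcal U\times\{0,1\}$, define

$$Z(u,0)=\sum_j(X_{j,h(j)}+\lambda)(u),\qquad Z(u,1)=\sum_jg_j(X_{j,h(j)}+\lambda)(u).$$

This Gaussian process has continuous paths and hence a continuous covariance kernel $c$. Fix $r\in V$ with $c(r,r)>0$ and put $\xi=Z(r)/c(r,r)$. Then $Z^\circ=Z-\xi c(\cdot,r)$ is independent of $\xi$.

Given $Z^\circ$, the function $a\mapsto\max_v\{Z^\circ(v)+ac(v,r)\}$ is convex, and $c(v,r)$ is a subgradient for every maximizer $v$. Since $\xi$ has a density, this function is almost surely differentiable at $\xi$. Thus $c(\cdot,r)$ is almost surely constant on the set of maximizers of $Z$. This is trivially true if $c(r,r)=0$.

Apply this to a countable dense set of $r$ and use continuity. Almost surely, any two maximizers $v,v'$ satisfy $c(v,\cdot)=c(v',\cdot)$, and therefore $c(v,v)-2c(v,v')+c(v',v')=0$. A tie would give maximizers $v=(u,0)$ and $v'=(u',1)$. For any $j$ with $g_j=-1$, independence bounds the last expression below by $\operatorname{Var}(X_{j,h(j)}(u)+X_{j,h(j)}(u'))>0$. $\square$

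Next I introduce the random walk. Let $\Gamma=\{-1,1\}^{q_1}\times\{-1,1\}^{q_0}$, with elements $\omega=(x,y)$ and uniform distribution $\mu$. Let $\gamma(g,h)$ act on $\Gamma$ by multiplying both $x_j$ and $y_{h(j)}$ by $g_j$ for each $j\in[q]$.

Suppose $q_1=q_0=q$, and let $\gamma=\gamma(g,h)$ with $(g,h)$ uniform on $\mathcal G\times\mathcal H$. For real functions $f$ and $F$ on $\Gamma$, define

$$Kf(\omega)=\mathrm E_\gamma f(\gamma\omega),\qquad p_F(\omega)=P_\gamma\bigl(F(\gamma\omega)\ge F(\omega)\bigr).$$

The matrix $K(\omega,\omega')$ is symmetric and has diagonal entries $2^{-q}$. For the characters $\chi_{I,J}=\prod_{j\in I}x_j\prod_{k\in J}y_k$, averaging first over $g$ gives

$$K\chi_{I,J}=P(h(I)=J)\,\chi_{I,J}=\frac{1\{|I|=|J|\}}{\binom q{|I|}}\,\chi_{I,J}.$$

The walk preserves the two parity classes $\{\chi_{[q],[q]}=\pm1\}$. Fix one of them, $\Omega$, with its uniform distribution. Masses, expectations, and inner products of functions on $\Omega$ refer to this distribution.

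On $\Omega$ we have $\chi_{I,J}=\pm\chi_{I^c,J^c}$, and one character from each such pair gives an orthonormal basis. Hence, in the positive semidefinite order,

$$Kf=\mathrm Ef+K'f,\qquad 0\preceq K'\preceq q^{-1}I.\tag{A.1}$$

For $q\ge4$, let $\Pi$ be the projection onto the span of the orthonormal functions $x_jy_k$. Then

$$K'=q^{-1}\Pi+R,\qquad\|R\|\le\frac2{q(q-1)}.\tag{A.2}$$

**Lemma A.2.** *Let $F\colon\Omega\to\mathbb R$ be arbitrary, and suppose $\{p_F\le t\}$ has mass $\beta>0$. For every $s\ge0$,*

$$\beta\Bigl(2-\frac1{1+s+s^2}\Bigr)\le2t-2^{-q}+\frac sq.$$

*Proof.* List the elements $\omega_1,\omega_2,\dots$ of $\{p_F\le t\}$ in nonincreasing order of $F$. Then

$$\sum_{i\le l}K(\omega_l,\omega_i)\le p_F(\omega_l)\le t.\tag{A.3}$$

For $0\le v\le\beta$, define

$$f_v(\omega_l)=\min\{1,(|\Omega|v-l+1)_+\},\tag{A.4}$$

and let $f_v$ vanish off the list. This is the indicator of an initial segment of mass $v$, with at most one fractional value. Put $e(v)=\mathrm Ef_v(1-f_v)$, so that $e(\beta)=0$.

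The function $v\mapsto\langle f_v,Kf_v\rangle+2^{-q}e(v)$ is continuous and piecewise linear, because the quadratic terms cancel. On its $l$th piece the slope is $2\sum_{i<l}K(\omega_l,\omega_i)+2^{-q}$, which is at most $2t-2^{-q}$ by (A.3).

Set $w=\beta/(1+s+s^2)$ and $v=\beta-w=(s+s^2)w$. Write $a=f_\beta$, $b=f_v$, $e=e(v)$, and $Q(f)=\langle f,K'f\rangle$. Integrating the slope from $v$ to $\beta$ gives

$$\beta^2-v^2\le(2t-2^{-q})w+2^{-q}e+Q(b)-Q(a).\tag{A.5}$$

We have $\|a\|^2=\beta$, $\langle a,b\rangle=v$, and $\|b\|^2=v-e$. By (A.1),

$$\begin{aligned}(1+2s)\bigl(Q(b)-Q(a)\bigr)&=Q\bigl((1+s)b-sa\bigr)-Q\bigl((1+s)a-sb\bigr)\\&\le q^{-1}\|(1+s)b-sa\|^2\\&=q^{-1}\bigl(v+s^2w-(1+s)^2e\bigr)\\&\le q^{-1}(1+2s)(sw-e).\end{aligned}$$

Insert this into (A.5). The terms in $e$ can be dropped because $2^{-q}\le1/q$. Now divide by $w$ and use $\beta^2-v^2=w(2\beta-w)$. $\square$

*Proof of Theorem 2.1.* (i) Put $N=2^q$. The vectors $gX_{[h]}$, $g\in\mathcal G$, are identically distributed. By Lemma A.1, the $N$ values $T(gX_{[h]})$ are therefore almost surely distinct, and $p_h(X)$ is uniform on $\{1/N,\dots,1\}$. Define

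$$\psi(\beta)=\frac1\beta\int_0^\beta\frac{\lceil Nv\rceil}N\,dv.$$

This function is strictly increasing on $[1/N,1]$, and $\psi(\alpha)=t_0$. Any event $D$ of probability $\beta>0$ satisfies $\mathrm Ep_h1_D\ge\beta\psi(\beta)$. Take $D=\{\bar p\le t_0\}$ and average over $h$. This gives $\psi(\beta)\le t_0$, so $\beta\le\alpha$. Finally, with $\theta=m-N\alpha\in[0,1)$,

$$t_0=\frac{\alpha+1/N}2+\frac{\theta(1-\theta)}{2N^2\alpha}.$$

(ii) For $\omega=(x,y)\in\Gamma$, the array $X^\omega=(x_jA_j+y_kB_k)$ has the same distribution as $X$. Define the random function

$$F(\omega)=\sup_{u\in\mathcal U}\frac1q\Bigl(\sum_jx_jA_j+\sum_ky_kB_k\Bigr)(u).$$

Every $h$ is a bijection, so $T(gX^\omega_{[h]})=F(\gamma(g,h)\omega)$ and $\bar p(X^\omega)=p_F(\omega)$. Averaging over $\omega$ yields

$$P(\bar p(X)\le t)=\mathrm E\,\mu\{p_F\le t\}.\tag{A.6}$$

For any $s\ge0$, take

$$t=\alpha+2^{-q-1}-\frac\alpha{2(1+s+s^2)}-\frac s{2q}.$$

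Lemma A.2 shows that $\{p_F\le t\}$ has mass at most $\alpha$ in each parity class, for every realization of $F$. Together with (i), this proves validity of $t_1$. The choice $s=(\alpha q)^{1/3}$ gives the lower bound on $t_1$. $\square$

For sharpness, I show that Gaussian processes can reproduce any ranking of the sign vectors. Here $q_1<q_0$ is again allowed.

**Lemma A.3.** *Let $\mathcal U$ be infinite. For each $h\in\mathcal H$, let $F_h\colon\Gamma\to[0,1]$ depend on $y$ only through the coordinates in the range of $h$. Suppose $g\mapsto F_h(\gamma(g,h)\omega)$ is injective for each $\omega$. For every $\varepsilon>0$, there are a regular array $X$ and a uniform $\omega\in\Gamma$ such that, with probability at least $1-\varepsilon$,*

$$p_h(X)=2^{-q}\bigl|\{g:F_h(\gamma(g,h)\omega)\ge F_h(\omega)\}\bigr|\quad\text{for all }h.$$

*If $F_h$ depends on $h$ only through its range, then $X$ can be chosen additive.*

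*Proof.* Let $\xi_j,\xi_j',\zeta_k$ be independent standard normal variables, and let $\omega$ be the vector of signs of $(\xi,\zeta)$. For $v=(x,y,h')\in\Gamma\times\mathcal H$, put

$$Y_{j,k}(v)=\bigl(1+\eta F_{h'}(x,y)\bigr)\bigl(x_j\xi_j+c_{j,k}(h')y_k\zeta_k\bigr),$$

where $\eta>0$ and $c_{j,k}(h')=1\{h'(j)=k\}$. For the last assertion of the lemma, use $c_{j,k}(h')=1\{k\in h'([q])\}$ instead.

The sum $\sum_jg_jY_{j,h(j)}(v)$ equals $(1+\eta F_{h'}(x,y))S$, where

$$S\le L_h:=\sum_j\bigl(|\xi_j|+|\zeta_{h(j)}|\bigr).$$

Equality holds exactly when all $c_{j,h(j)}(h')$ equal one and $(x,y)$ agrees with $\gamma(g,h)\omega$ on the treated coordinates and the range of $h$. In that case $F_{h'}(x,y)=F_h(\gamma(g,h)\omega)$. In every other case $S\le L_h-\Delta$, where $\Delta$ is the smallest of the $|\xi_j|$ and $|\zeta_k|$.

The event $\{\eta\max_hL_h\le\Delta\}$ has probability tending to one as $\eta\downarrow0$. On this event,

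$$\max_v\sum_jg_jY_{j,h(j)}(v)=L_h\bigl(1+\eta F_h(\gamma(g,h)\omega)\bigr)\quad\text{for all }g,h.$$

These maxima have the required strict order in $g$.

Choose distinct points $u_v\in\mathcal U$ and continuous functions $\phi_v\ge0$ with $\sum_v\phi_v=1$ and $\phi_v(u_v)=1$. Define

$$X_{j,k}(u)=\sum_v\phi_v(u)Y_{j,k}(v)+\eta'\xi'_j.$$

The interpolation leaves the maxima unchanged. For fixed $\eta$, the last term preserves their strict order with probability tending to one as $\eta'\downarrow0$. It also ensures $\operatorname{Var}(X_{j,k}(u)+X_{j,k}(u'))\ge4\eta'^2$. Since $X_{j,k}$ is linear in $(\xi_j,\xi_j',\zeta_k)$, the array is regular. It is additive under the second choice of $c_{j,k}$. $\square$

*Proof of Theorem 2.2.* (i) The upper bound follows from Theorem 2.1(i) and is trivial if $m=2^q$.

For the lower bound, I use $J\ge2$ permutations of $[m]$ whose average is $(m+1)/2$ at every point. If $J$ is even, take the identity and the reversal equally often. If $J$ is odd and $m=2l+1$, supplement such pairs by one triple. On $\{0,\dots,2l\}$, the triple is

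$$i,\qquad i'=(i+l)\bmod m,\qquad 3l-i-i'.$$

The third map is a permutation because it runs through the even values for $i\le l$ and the odd values for $i>l$.

Split $\mathcal H$ into $J$ classes of equal size. For the first claim take $J=2$, which is possible because $|\mathcal H|$ is even. For the second claim, group the matchings by their range, so that $J=\binom{q_0}q\ge2$.

Fix $m$ points of $\{-1,1\}^q$. For each class, let $F_h$ be one injective function of $x$ alone that ranks these points highest, in the order given by the permutation of that class. Apply Lemma A.3. With probability at least $m/2^q-\varepsilon$, the vector $x$ is one of the $m$ points and $\bar p(X)=(m+1)/2^{q+1}$. Let $\varepsilon\downarrow0$.

(ii) I first note that

$$\beta_q(t)=\max_{F\colon\Omega\to\mathbb R}\frac{|\{p_F\le t\}|}{|\Omega|}.\tag{A.7}$$

The maximum is the same for both parity classes, since changing one coordinate commutes with $K$. The inequality "$\le$" then follows from (A.6). Breaking ties can only lower $p_F$, so injective $F$ suffice. Lemma A.3 with $F_h=F$ gives "$\ge$".

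I use the following fact twice. If $a,c\in\mathbb R^q$ are unit vectors whose largest absolute entries tend to zero, then on $\Omega$

$$(a^\top x)(c^\top y)\leadsto W,\qquad\mathrm E(a^\top x)^2(c^\top y)^2=1.\tag{A.8}$$

The convergence follows from the Lindeberg theorem, because a uniform point of $\Omega$ is obtained from a uniform point of $\Gamma$ by resetting $y_q$. The second moment follows from orthonormality and gives uniform integrability. Write $z=z_t$ and $\kappa=\kappa(t)$. In the rest of this proof, limits are as $q\to\infty$.

*Lower bound.* Let $W_q=(\sum_jx_j)(\sum_ky_k)/q$. The level sets of $(\sum_jx_j,\sum_ky_k)$ each have mass $O(1/q)$. Collect them in nonincreasing order of $W_q$ to obtain a set $D\subset\Omega$ of mass

$$v=\tau_q-\frac{\sqrt{\log q}}q+O(1/q).$$

By (A.8), $\min_DW_q\to z$ and $\kappa_q:=\mathrm EW_q1_D\to\kappa$. The set $D$ is invariant under separate permutations of the coordinates of $x$ and $y$, so $\Pi1_D=\kappa_qW_q$. By (A.2),

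$$K1_D=v+\frac{\kappa_qW_q}q+R1_D,\qquad\|R1_D\|=O(q^{-2}).\tag{A.9}$$

Fix $0<\varepsilon<1/3$ and put $r=\sqrt{(1-\varepsilon)q\log q}$. On $\Omega$, the events $\{\sum_jx_j\ge r\}$ and $\{\sum_{k<q}y_k\le-r-1\}$ are independent. By Stirling's formula, each has probability $q^{-(1-\varepsilon)/2+o(1)}$. Hence $\{W_q\le-(1-\varepsilon)\log q\}$ has mass at least $q^{-1+\varepsilon+o(1)}$. For large $q$, this set is disjoint from $D$ and contains a set $L$ of mass

$$w=(1-3\varepsilon+o(1))\,\kappa\,\frac{\log q}q.$$

Let $D_1=D\cap\{W_q>z+1\}$. Let $F$ equal $3$ on $D_1$, $2$ on $D\setminus D_1$, $1$ on $L$, and $0$ elsewhere. For large $q$, Chebyshev's inequality bounds the mass on which $p_F>\tau_q$ in each of the three sets:

* On $D_1$, we have $p_F=K1_{D_1}$. The mean of $K1_{D_1}$ tends to $P(W>z+1)<t$ and its variance is at most $q^{-2}$. The exceptional mass is $O(q^{-2})$.
* On $D\setminus D_1$, we have $p_F=K1_D\le v+O(1/q)+R1_D$. Thus $p_F>\tau_q$ requires $R1_D>1/q$. The exceptional mass is $O(q^{-2})$.
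* On $L$, (A.9) gives
$$p_F\le\tau_q-(1-\varepsilon)\kappa_q\frac{\log q}q+w+R1_D+K'1_L.$$
Thus $p_F>\tau_q$ requires $R1_D+K'1_L>\varepsilon\kappa(\log q)/q$. The left side has squared norm $O(w/q^2)$, so the exceptional mass is $O(w/\log^2q)$.

It follows that $\beta_q(\tau_q)\ge v+w-o((\log q)/q)$. Since $\varepsilon$ is arbitrary, this proves the lower bound.

*Upper bound.* Let $F$ attain the maximum $\beta=\beta_q(\tau_q)$ in (A.7). The lower bound and Lemma A.2 with $s=\sqrt q$ show that $\beta\to t$. With the functions in (A.4), put

$$v=\beta-1/q,\qquad b=f_v,\qquad \ell=f_\beta-f_v.$$

Let $\nu$ be the probability measure on $\Omega$ with density $q\ell$. By (A.3), $Kb\le\tau_q$ wherever $\ell>0$. Moreover, $\Pi b=x^\top My$, where $M=\mathrm E\,bxy^\top$ has Frobenius norm at most one. Cauchy–Schwarz gives $|\mathrm E_\nu Rb|\le q\|\ell\|\|R\|=O(q^{-3/2})$. Integrating $Kb$ with respect to $\nu$ therefore yields

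$$\beta-\tau_q\le-q^{-1}\mathrm E_\nu\,x^\top My+O(1/q).\tag{A.10}$$

It remains to show $-\mathrm E_\nu x^\top My\le(\kappa+o(1))\log q$. The density of $\nu$ with respect to $\mu$ is at most $2q$. For any function $Y$ on $\Gamma$ and any $\theta>0$, Jensen's inequality gives

$$\mathrm E_\nu Y\le\theta^{-1}\bigl(\log(2q)+\log\mathrm E_\mu e^{\theta Y}\bigr).\tag{A.11}$$

For a unit vector $c$ we have $\mathrm E_\mu e^{\theta|c^\top y|}\le2e^{\theta^2/2}$. Hence $\mathrm E_\nu|c^\top y|\le\sqrt{2\log(4q)}$, and the same holds for $x$.

Put $\eta=(\log q)^{-1/4}$. Obtain $M'$ from $M$ by setting to zero every row and column of $M$ with Euclidean norm above $\eta$. The norms of these rows sum to at most $1/\eta$, and so do the norms of these columns. Bounding the removed rows and then the remaining parts of the removed columns one at a time,

$$\mathrm E_\nu|x^\top(M-M')y|\le\frac2\eta\sqrt{2\log(4q)}=o(\log q).\tag{A.12}$$

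Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M'$. I claim that $\limsup\sigma_1\le\kappa$. It suffices to consider a subsequence with $\sigma_1\ge\kappa$. The leading singular vectors $a=M'c/\sigma_1$ and $c=M'^\top a/\sigma_1$ vanish at the removed indices, and their entries are at most $\eta/\kappa$ in absolute value. Since $0\le b\le1$, (A.8) gives

$$\sigma_1=a^\top Mc=\mathrm E\,b(a^\top x)(c^\top y)\le zv+\mathrm E\bigl((a^\top x)(c^\top y)-z\bigr)_+\to\kappa.$$

This proves the claim.

Now fix $\varepsilon>0$ and take $\theta=1/(\kappa+\varepsilon)$. Because $\cosh u\le e^{u^2/2}$, replacing first $x$ and then $y$ by independent standard normal vectors can only increase $\mathrm E_\mu\exp(-\theta x^\top M'y)$. For large $q$, it follows that

$$\mathrm E_\mu e^{-\theta x^\top M'y}\le\prod_i(1-\theta^2\sigma_i^2)^{-1/2}\le\exp\Bigl(\frac{\theta^2}{2(1-\theta^2\sigma_1^2)}\Bigr)=O(1),$$

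where I used $\sum_i\sigma_i^2\le1$. By (A.11), $-\mathrm E_\nu x^\top M'y\le(\kappa+\varepsilon)\log q+O(1)$. Combine this with (A.10) and (A.12), and let $\varepsilon\downarrow0$. $\square$

*Proof of Proposition 2.3.* Let $h$ be a uniform permutation of $[q]$. By additivity, the indicator in the definition of $p_h$ depends on $(g,h)$ only through $S=\{j:g_j=-1\}$ and $h(S)$. Write it as $\Phi(S,h(S))$. With $n_k=\binom qk$,

$$p_h=\sum_{k=0}^q\frac{n_k}{2^q}f_k(h),\qquad f_k(h)=\frac1{n_k}\sum_{|S|=k}\Phi(S,h(S))=\frac1{n_k}\operatorname{tr}\bigl(\Phi_k\rho(h)\bigr).$$

Here $\Phi_k$ is the zero-one matrix of $\Phi$ on pairs of $k$-sets, and $\rho$ is the permutation representation on $k$-sets. Since $h(S)$ is uniform, $\|\Phi_k\|_F^2=n_k^2\,\mathrm Ef_k$.

By Young's rule (see Diaconis, 1988), $\rho$ is an orthogonal direct sum of pairwise inequivalent irreducible representations. These are the trivial representation and one of dimension $D_i=\binom qi-\binom q{i-1}$ for each $1\le i\le\min\{k,q-k\}$. For $q\ge5$, every $D_i$ is at least $q-1$. Indeed, $D_1=q-1$, $D_2=q(q-3)/2$, and $D_i\ge\binom q3/(q-2)$ for $3\le i\le q/2$.

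Let $\Phi_{k,i}$ be the corresponding diagonal blocks of $\Phi_k$. The Schur orthogonality relations give

$$\operatorname{Var}f_k=\frac1{n_k^2}\sum_{i\ge1}\frac{\|\Phi_{k,i}\|_F^2}{D_i}\le\frac{\mathrm Ef_k}{q-1}.$$

The result follows from convexity of the variance. $\square$

*Proof of Theorem 3.3.* The maps $d\mapsto T(gd_{[h]})$ are continuous. By Lemma A.1, for continuous $\lambda$, all $p_h$ are almost surely constant in a neighborhood of $X+\lambda$. The continuous mapping theorem therefore gives, for every $t$,

$$P\bigl(\bar p(\sqrt n(\hat\delta-\delta)+\lambda)\le t\bigr)\to P\bigl(\bar p(X+\lambda)\le t\bigr).\tag{A.13}$$

The same holds for each $p_h$. Multiplying an array by a positive constant does not change $\bar p$. Take $\lambda=0$ and apply Theorem 2.1. $\square$

*Proof of Theorem 3.4.* (i) Consider the array with all entries equal to $\lambda$, and let $\bar g=q^{-1}\sum_jg_j$. The condition on $\lambda$ implies $\sup\lambda>0$ and $\sup(\bar g\lambda)<\sup\lambda$ for every $g\ne\mathrm{id}$. Hence $\bar p=2^{-q}\le t_*$ in a neighborhood of this array.

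Under the fixed alternative, $\hat\delta-\delta_0$ converges to this array in probability. Under the local alternative, (A.13) shows that the limiting power is $P(\bar p(X/c+\lambda)\le t_*)$, which tends to one as $c\to\infty$.

(ii) By (A.13), it suffices to work with $X+\lambda$. Condition on this array, to which Proposition 2.3 applies, and draw $h$ uniformly. If $\bar p\le t$, Chebyshev's inequality gives

$$P_h(p_h>t+r)\le\frac t{(q-1)r^2}.$$

If $\bar p>t$, then

$$P_h(p_h\le t-r)\le\frac{\bar p}{(q-1)(\bar p-t+r)^2}\le\frac t{(q-1)r^2},$$

because $v\mapsto v/(v-t+r)^2$ decreases on $[t,\infty)$. Taking expectations, the first display gives the upper bound and the second gives the lower bound. $\square$
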